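# In Which Norms Is Clusterable Data Easy to Cluster? – Margin Dimension and the Cost of $k$-Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Euclidean data with a pronounced cluster structure can be clustered almost optimally in polynomial time. We determine how far this extends to other norms, for the $k$-means loss with unrestricted centers and a norm given by an evaluation oracle.

The answer depends on the *margin dimension* of the norm, the number of unit functionals that its unit ball shatters with a given margin. For fixed $\epsilon>0$ and $s<1$, we give a randomized $(1+\epsilon)$-approximation for $(k,s)$-separable data. Its running time is polynomial in the input size and in $k$, and singly exponential in the margin dimension.

Conversely, if the space may be extended by Euclidean coordinates and distorted by a factor of 3, then the number of norm evaluations must be exponential in the margin dimension. This holds already for two clusters, on data that is both separable and robust to center perturbation. Up to such changes of norm, polynomial-time approximation schemes exist exactly when the margin dimension, at every fixed margin, is logarithmic in the dimension $d$.

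Finally, we prove that every norm with bounded cotype 2 constant meets this condition. To do so, we improve Pisier's bound on the Rademacher projection of such spaces from $O(\log d)$ to the optimal $O(\sqrt{\log d})$.

## 1. INTRODUCTION

Clustering objectives are hard to optimize, yet data is clustered every day. Ackerman and Ben-David [2] studied one explanation, namely that a conclusive cluster structure makes the computation easy. They supported it for several notions of clusterability in Euclidean space and asked how widely it holds. They also remarked that most of their results carry over to arbitrary normed spaces. Ben-David [6] later noted that the guarantee for their own notion had been shown only in Hilbert space.

The choice of norm matters in applications. Histograms are compared by earthmover distance, and matrices by the trace norm. In such spaces the best center of a cluster need not be its mean, and the Euclidean algorithms lose their main tool. We show that the following principle takes over.

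*Separable data is easy to cluster when the margin dimension of the norm is logarithmic and, up to a bounded change of norm, only then.*

We prove three results, all for the $k$-means loss.

1. **An algorithm for every norm and every $k$ (Theorem 2).** Fix $\epsilon>0$ and $s<1$. Data whose optimal loss with $k$ clusters is at most $s$ times that with $k-1$ clusters can be $(1+\epsilon)$-approximated in randomized time $2^{O(\dim_\gamma)}$ times a polynomial. Here $\dim_\gamma$ is the margin dimension, and $\gamma$ depends only on $\epsilon$ and $s$.
2. **A lower bound (Theorem 4).** After Euclidean coordinates are added and the norm is distorted by a factor below 3, a ratio of $1+c\gamma\sqrt s$ requires $2^{\Omega(\dim_\gamma)}$ norm evaluations. No complexity assumption is used.
3. **A geometric theorem (Theorem 6).** In a $d$-dimensional space with bounded cotype 2 constant, the Rademacher projection has norm $O(\sqrt{\log d})$. Hence $\dim_\gamma=O(\gamma^{-2}\log d)$, and the algorithm runs in polynomial time. Pisier's inequality would give only quasi-polynomial time.

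We also find what separability is worth when nothing is assumed about the norm. It gives the ratio $1+O(\sqrt s)$ in polynomial time, and the ratio $1+c\sqrt s$ is NP-hard (Theorem 5).

Sections 2 to 4 contain definitions and earlier work. Section 5 gives the algorithm and Section 6 the lower bounds. Section 7 proves the geometric theorem and the resulting characterization.

## 2. FRAMEWORK AND DEFINITIONS

Let $E=(\mathbf R^d,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for Euclidean norms and $c$ for positive absolute constants, which may differ between statements.

A *data set* $X$ is a multiset of $n$ points of $E$. For a set $C\subseteq E$ of centers, let
$$cost(X,C)=\sum_{x\in X}dist(x,C)^2 .$$
A *$k$-clustering* is a partition of $X$ into at most $k$ parts. Its *loss* is the sum, over the parts, of the least cost of that part with one center. The least loss of a $k$-clustering is $OPT_k(X)$. The radius of the smallest ball containing $X$ is $rad(X)$.

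Algorithms use real arithmetic and an oracle that evaluates the norm. They are given a number $b_0$ with $|x|\le\|x\|\le2^{b_0}|x|$. The symbol $poly$ denotes a polynomial in $n$, $d$, $b_0$, $\log(1/\epsilon)$ and the length of the input. We use three standard facts.

* There is an absolute constant $\alpha\ge1$ such that local search finds, in polynomial time, $k$ data points of cost at most $\alpha\,OPT_k(X)$. This follows from [16], since restricting centers to the data loses a factor of at most 4.
* A convex function given by an evaluation oracle can be minimized over a ball, to any accuracy, in polynomial time [15].
* By John's theorem, $E$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$.

## 3. PREVIOUS WORK

### 3.1 Separability

This notion is due to Ostrovsky, Rabani, Schulman and Swamy [22].

**DEFINITION 1 (SEPARABILITY).** *$X$ is $(k,s)$-separable if $OPT_k(X)\le s\,OPT_{k-1}(X)$.*

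For Euclidean data and small $s$, they obtain the ratio $1+O(s)$. Awasthi, Blum and Sheffet [5] give an approximation scheme for every fixed $s<1$. It was made faster in [14], and local search also gives one [12]. These schemes need Euclidean geometry or an explicit list of candidate centers. From [5] we take the idea of treating a bounded number of expensive clusters separately.

### 3.2 Center perturbation

We use the following form of the notion introduced in [2]. The centers that we perturb are the optimal ones, whereas the wording in [2] also allows other centers that induce an optimal partition.

**DEFINITION 2 (CENTER PERTURBATION).** *$X$ is $\epsilon$-robust for $k$ if, for every optimal set of $k$ centers, moving each center by at most $\epsilon\cdot rad(X)$ leaves the Voronoi partition of $X$ unchanged.*

For fixed $k$ and $\epsilon$, the algorithm of [2] clusters such Euclidean data optimally in polynomial time. It relies on Maurey's lemma.

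### 3.3 Clustering in other norms

For fixed $k$, approximation schemes are known in Euclidean space [19], for distances under which a constant-size sample determines a good center [3], and for spaces of bounded algorithmic scatter dimension [1]. For general norms, Hsu and Telgarsky [17] reach the ratio $1+\epsilon$ with $O(k\log(1/\epsilon))$ centers. In $\ell_\infty$, any ratio below 4 is NP-hard for a constant number of clusters [11].

Finding a single center from a sample is a stochastic convex program, which mirror descent solves in uniformly convex spaces [27]. Rademacher averages of linear functionals are used to analyze such programs in [10], and dimension-free Helly theorems in [18].

### 3.4 Cotype and the Rademacher projection

Let $\sigma$ be uniform on $\{\pm1\}^t$. The *cotype $q$ constant* of $E$ is the least $C_q$ such that all $x_1,\dots,x_t\in E$ satisfy
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}.$$
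For $f:\{\pm1\}^t\to E$ let $\hat f(i)=\mathbb E\,\sigma_if(\sigma)$. The norm of the *Rademacher projection* is
$$K(E)=\sup\Big\{\Big\|\sum_i\sigma_i\hat f(i)\Big\|_{L_2(E)}:\ t\ge1,\ \|f\|_{L_2(E)}\le1\Big\}.$$
Pisier proved that $K(E)=O(\log 2d)$ [23], and Bourgain showed that this cannot be improved for general norms [7]. The bound $O(\sqrt{\log 2d})$ is known under additional structure, such as a 1-unconditional basis [24]. We know of no earlier derivation of it from cotype alone.

## 4. MARGIN DIMENSION

Our parameter is a form of the fat-shattering dimension of learning theory, with the centers playing the part of the hypotheses.

**DEFINITION 3 (MARGIN DIMENSION).** *For $0<\gamma\le1$, $\dim_\gamma(E)$ is the largest $t$ for which there are functionals $g_1,\dots,g_t$ and vectors $u(\sigma)$, $\sigma\in\{\pm1\}^t$, all of norm at most 1, such that $g_i(u(\sigma))=\gamma\sigma_i$ for all $i$ and $\sigma$.*

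By the separation theorem, the vectors $u(\sigma)$ exist if and only if $\|\sum a_ig_i\|_*\ge\gamma\sum|a_i|$ for all real $a_i$. In particular $\dim_\gamma(E)\le d$. Define
$$R_t(E)=\sup_{\|g_i\|_*\le1}\ \mathbb E\Big\|\frac1t\sum_{i=1}^t\sigma_ig_i\Big\|_* .$$
If $\dim_\gamma(E)\ge t$, then $R_t(E)\ge\gamma$. The converse is Elton's theorem [13], which we quote in the form proved in [21].

**THEOREM 1 (ELTON; MENDELSON AND VERSHYNIN).** *If $R_t(E)\ge\delta$, then $\dim_{c\delta}(E)\ge c\delta^2t$.*

For example, Euclidean space has $\dim_\gamma\le\gamma^{-2}$, while $\dim_1(\ell_\infty^d)=d$ and $\dim_1(\ell_1^{2^t})\ge t$. If the unit ball has $V$ vertices, Hoeffding's maximal inequality gives $\dim_\gamma\le2\gamma^{-2}\ln V$. This covers the earthmover norm over any finite metric, where $V=O(d^2)$.

## 5. CLUSTERING OF SEPARABLE DATA

In this section the algorithm is given an upper bound on the margin dimension, and that bound is what enters the running time.

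**THEOREM 2.** *There is an absolute constant $c_0$ with the following property. Let $0<\epsilon,s<1$ and $\kappa=\lfloor c_0s/(\epsilon^2(1-s)^2)\rfloor$. Given a $(k,s)$-separable data set $X\subseteq E$, a randomized algorithm finds, with probability at least $2/3$, a $k$-clustering of loss at most $(1+\epsilon)OPT_k(X)$. If $\kappa=0$, it runs in time $poly$. Otherwise it runs in time*
$$k^{\kappa}\cdot\exp\big((2\kappa/\epsilon)^{O(1)}(1+\dim_\gamma(E))\big)\cdot poly,\qquad\gamma=c\epsilon/\kappa^2 .$$

The case $\kappa=0$ gives the ratio $1+O(\sqrt s)$ in every norm. We first show how to place a few centers while the others stay fixed, and then reduce Theorem 2 to that task.

### 5.1 Completing a set of centers

**THEOREM 3.** *Let $X$ be any data set, $F$ a finite set of centers, and $A=\{a_1,\dots,a_\kappa\}$ further centers. Put $U=cost(X,A\cup F)$ and let $0<\epsilon<1$. With probability at least $2/3$, Algorithm 1 finds $\kappa$ centers $\hat C$ with*
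$$cost(X,\hat C\cup F)\le\min_{|C|\le\kappa}cost(X,C\cup F)+\epsilon U .$$
*Its running time is $\exp((2\kappa/\epsilon)^{O(1)}(1+\dim_\gamma(E)))\cdot poly$, where $\gamma=c\epsilon/\kappa^2$.*

With $F$ empty and $A$ found by local search, this is an approximation scheme for arbitrary data and fixed $k$.

In a general norm, the optimal centers of a sample may be poor for the whole data set. We therefore average the solutions of many samples, as in bagging [8]. The samples share a few points, and we average only solutions that label the shared points in the same way.

Assume $U>0$, since otherwise $A$ is optimal. We sample by sensitivity, following [20]. Assign each point to its nearest center in $A\cup F$. Let $X_0$ be the points assigned to $F$, and $X_i$ those assigned to $a_i$. For $x\in X_i$ define
$$\rho(x)^2=36\Big(dist(x,A\cup F)^2+\frac U{|X_i|}\Big).$$
Let $T=\sum_x\rho(x)^2\le36(\kappa+2)U$ and $\mu(x)=\rho(x)^2/T$. For $C=(c_1,\dots,c_\kappa)$ put
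$$\phi(x,j,C)=\frac{\|x-c_j\|^2}{\rho(x)^2}\quad(1\le j\le\kappa),\qquad\phi(x,0,C)=\frac{dist(x,F)^2}{\rho(x)^2},$$
and let $risk(C)=\mathbb E_{x\sim\mu}\min\{1,\min_j\phi(x,j,C)\}$.

**LEMMA 1.** *If $T\cdot risk(C)\le2U$, then $dist(x,C\cup F)\le\rho(x)/2$ for all $x\in X$. In that case $T\cdot risk(C)=cost(X,C\cup F)$.*

**PROOF.** The bound is clear on $X_0$. For $i\ge1$ with $X_i$ nonempty, averaging gives $y\in X_i$ with
$$\min\{dist(y,C\cup F)^2,\rho(y)^2\}+\|y-a_i\|^2\le3U/|X_i| .$$
The minimum is attained by its first term, because $\rho(y)^2\ge36U/|X_i|$. So every $x\in X_i$ satisfies $dist(x,C\cup F)^2\le3\|x-a_i\|^2+9U/|X_i|\le\rho(x)^2/4$. $\square$

Let $C^*$ attain the minimum in Theorem 3, and let $v^*=risk(C^*)$. Lemma 1 applies to $C^*$. It also shows that $risk(C)\ge v^*$ for every $C$.

Set $\eta=\epsilon/(512\cdot36(\kappa+2))$, $\lambda=\ln(\kappa+1)$ and $b=\lceil\lambda/\eta^2\rceil$. Choose $t\ge\kappa/\eta$ with $R_t(E)\le\eta/\kappa$. By Theorem 1 we can take $t=O(\kappa^2\eta^{-2}(1+\dim_\gamma(E)))$. Let $m=4b^2t$ and $J=\lceil100\kappa d/\eta^2\rceil$.

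To *solve* a sample $x_1,\dots,x_m$, first put it in random order. For each labeling $\ell\in\{0,\dots,\kappa\}^m$, minimize to accuracy $\eta$ the convex function
$$C\mapsto\frac1m\sum_i\phi(x_i,\ell_i,C)+2\max\Big\{0,\ \max_i\phi(x_i,\ell_i,C)-\frac14\Big\}.$$
Return the best labels and centers found. For $C^*$ with its nearest-center labels, the second term vanishes and the first is at most $1/4$. Therefore, for an i.i.d. sample from $\mu$, the pairs $Z_i=(x_i,\ell_i)$ and the returned centers $C$ satisfy
$$\phi(Z_i,C)\le1\ \text{ for all }i,\qquad\mathbb E\,\phi(Z_1,C)\le v^*+\eta.\tag{1}$$
Because of the random order, the law of $(Z_1,\dots,Z_m,C)$ is invariant under permutations of the $Z_i$.

**ALGORITHM 1.** *Averaging solutions that agree*

*INPUT: $X$, $F$, $A$ and $\epsilon$.*

*OUTPUT: $\kappa$ centers.*

1. For each $r\in\{t,2t,\dots,bt\}$:
   * (a) draw $x_1,\dots,x_r$ from $\mu$;
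   * (b) repeat $20(\kappa+1)^rJ$ times: draw fresh $x_{r+1},\dots,x_m$ from $\mu$ and solve $x_1,\dots,x_m$;
   * (c) group the solutions by $(\ell_1,\dots,\ell_r)$, and average the tuples of centers within each group.
2. Return the average $\hat C$ with the least $cost(X,\hat C\cup F)$.

Fix $r$, and write $W=(Z_1,\dots,Z_r)$ and $\bar C=\mathbb E[C\mid W]$. For $j\ge1$ let $\rho_j=\min\{\rho(x_i):i\le r,\ \ell_i=j\}$, where an empty minimum is $\infty$. Let $\rho_0=0$, and define
$$\Phi_W(x)=\min\big\{1,\ \min\{\phi(x,j,\bar C):\rho_j\le\rho(x)\}\big\}.$$
The choice of $r$ in the next lemma is the entropy argument of correlation rounding [25].

**LEMMA 2.** *For some $r\in\{t,\dots,bt\}$, we have $\mathbb E_W\mathbb E_{x\sim\mu}\Phi_W(x)\le v^*+51\eta$.*

**PROOF.** Let $h_i=H(Z_{i+1}\mid Z_1,\dots,Z_i)$, where $H$ is entropy. By exchangeability $h_i$ is nonincreasing. Also $h_0\le H(\mu)+\lambda$ and
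$$mH(\mu)\le\sum_{i<m}h_i\le\frac m2\,(h_0+h_{m/2}).$$
Hence $h_0-h_{m/2}\le2\lambda$. Since $(b+1)t\le m/2$, some $r\in\{t,\dots,bt\}$ has $h_r-h_{r+t}\le2\lambda/b\le2\eta^2$. Fix this $r$.

Given $W$, if $\rho_j<\infty$, then (1) confines $c_j$ to a fixed ball of radius $\rho_j$. So $v_j=(c_j-\bar c_j)/(2\rho_j)$ has norm at most 1 and conditional mean zero. Put $v_j=0$ if $\rho_j=\infty$.

Call a possible value $(x,j)$ of $Z_{r+1}$ given $W$ *tame* if $\rho_j\le\rho(x)$. If it is tame and $j\ge1$, then $\|x-\bar c_j\|\le3\rho(x)$. The function $y\mapsto\|x-y\|^2/\rho(x)^2$ then has a subgradient $g$ at $\bar c_j$ with $\|g\|_*\le6/\rho_j$. Put $G_j(x,j)=\rho_jg/6$, and let $G_j$ vanish on all other pairs. By convexity, for every $i>r$,
$$\phi(Z_i,C)\ge\Phi_W(x_i)-\mathbf 1[Z_i\text{ is not tame}]+12\sum_{j=1}^\kappa\langle G_j(Z_i),v_j\rangle.\tag{2}$$
We average (2) over $r<i\le r+t$ and bound the expectations of the three terms.

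*First term.* Given $x_1,\dots,x_r$, the function $\Phi_W$ is one of at most $e^{\lambda r}$ fixed functions with values in $[0,1]$, and the remaining points are i.i.d. By exchangeability and Hoeffding's maximal inequality,
$$\mathbb E\,\Phi_W(x_i)=\mathbb E\,\frac1{m-r}\sum_{i'>r}\Phi_W(x_{i'})\ge\mathbb E_W\mathbb E_\mu\Phi_W-\sqrt{\frac{\lambda r}{2(m-r)}} .$$
The square root is at most $\eta$.

*Second term.* Among $Z_1,\dots,Z_{r+1}$, each label $j\ge1$ has at most one point whose $\rho$ is smaller than that of all others with this label. So $Z_i$ fails to be tame with probability at most $\kappa/(r+1)\le\eta$.

*Third term.* Since $\mathbb E[v_j\mid W]=0$, we may subtract $\bar G_j=\mathbb E[G_j(Z_{r+1})\mid W]$ from $G_j$. The expectation is therefore at least $-12\,\mathbb E\Psi$, where
$$\Psi=\sum_{j=1}^\kappa\Big\|\frac1t\sum_{i=r+1}^{r+t}G_j(Z_i)-\bar G_j\Big\|_* .$$
Let $P$ be the law of $(Z_{r+1},\dots,Z_{r+t})$ given $W$, and $Q$ the product of its marginals. Symmetrization gives $\mathbb E_Q\Psi\le2\kappa R_t(E)\le2\eta$.

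Changing one $Z_i$ changes $\Psi$ by at most $2/t$. McDiarmid's bound thus gives $\ln\mathbb E_Qe^{a(\Psi-\mathbb E_Q\Psi)}\le a^2/(2t)$ for all $a$. By the variational formula for relative entropy,
$$\mathbb E_P\Psi\le\mathbb E_Q\Psi+\sqrt{2\,KL(P\|Q)/t}.$$
Moreover $\mathbb E_WKL(P\|Q)=\sum_{i<t}(h_r-h_{r+i})\le2\eta^2t$. By Jensen's inequality, $\mathbb E\Psi\le4\eta$.

The three errors total at most $50\eta$, and (1) completes the proof. $\square$

*Proof of Theorem 3*

**PROOF.** Take $r$ from Lemma 2. We always have $\mathbb E_\mu\Phi_W\ge risk(\bar C)\ge v^*$. By Markov's inequality, $\mathbb E_\mu\Phi_W\le v^*+510\eta$ with probability at least $0.9$.

Given $x_1,\dots,x_r$, the label patterns of probability below $(\kappa+1)^{-r}/10$ have total probability at most $0.1$. So with probability at least $0.8$ in step (a), some pattern has probability at least $(\kappa+1)^{-r}/10$ and satisfies the bound above. By Chebyshev's inequality, its group receives at least $J$ solutions with probability at least $0.98$.

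These solutions are i.i.d. with mean $\bar C$. Computing variances in John's Euclidean norm, their average $\hat C$ satisfies $\mathbb E\|\hat c_j-\bar c_j\|^2\le4d\rho_j^2/J$. With probability at least $0.96$ we get $\|\hat c_j-\bar c_j\|\le\eta\rho_j$ for all $j\ge1$. The function $a\mapsto\min\{1,a^2\}$ is 2-Lipschitz, so $risk(\hat C)\le v^*+512\eta$.

Hence $T\cdot risk(\hat C)\le cost(X,C^*\cup F)+\epsilon U\le2U$, and Lemma 1 identifies the left side with $cost(X,\hat C\cup F)$. The running time is $(\kappa+1)^{O(m)}\cdot poly$. $\square$

### 5.2 Any number of clusters

*Proof of Theorem 2*

**PROOF.** Write $OPT=OPT_k(X)$. Compute a set $A$ of $k$ centers with cost $U\le\alpha\,OPT$. We may assume $OPT>0$. Put
$$\beta=(s^{-1/2}-1)^2\ge\frac{(1-s)^2}{4s},\qquad\zeta=\frac\epsilon{10},\qquad\xi=\frac\zeta{\sqrt{32\alpha}} .$$
For $a\in A$, let $R(a)$ be the supremum of all $R$ with $R^2\,|\{x\in X:\|x-a\|\le R\}|\le\beta U/(32\alpha)$. The *core* of $a$ consists of the data points within distance $R(a)$ of $a$.

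The algorithm tries every $F\subseteq A$ that omits at most $\kappa$ centers. It removes the cores of the members of $F$, leaving a set $X'$. It applies Theorem 3 to $X'$, $F$ and $A\setminus F$ with accuracy $\zeta/\alpha$, and obtains $\hat C$ (which is empty if $F=A$). Each removed core goes to its own center, with conflicts resolved arbitrarily. Each point of $X'$ goes to its nearest center in $\hat C\cup F$. The algorithm evaluates the losses of these clusterings within a factor $1+\zeta$ and returns the best.

Let $X_i^*$ be the optimal clusters, with centers $c_i^*$ and sizes $n_i>0$. Put $D_i=\sqrt{\beta\,OPT/n_i}$. Reassigning $X_i^*$ to $c_j^*$ and using Minkowski's inequality gives
$$\sqrt{OPT_{k-1}(X)}\le\sqrt{OPT}+\sqrt{n_i}\,\|c_i^*-c_j^*\| .$$
Separability then yields $\|c_i^*-c_j^*\|\ge D_i$ for $j\ne i$. Thus every data point at distance less than $D_i/2$ from $c_i^*$ lies in $X_i^*$.

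Let $e_i=\sum_{x\in X_i^*}(\|x-c_i^*\|^2+dist(x,A)^2)$, so that $\sum_ie_i\le(1+\alpha)OPT$. Call $i$ *cheap* if $e_i\le\xi^2n_iD_i^2/2$. At most $2(1+\alpha)/(\xi^2\beta)$ indices are not cheap, and so at most $\kappa$ for a suitable $c_0$.

For cheap $i$, let $a_i\in A$ be nearest to $c_i^*$. Since $n_i\|a_i-c_i^*\|^2\le2e_i$, we have $\|a_i-c_i^*\|\le\xi D_i$. In particular these $a_i$ are distinct. Consider the trial $F=\{a_i:i\text{ cheap}\}$.

The ball of radius $D_i/4$ around $a_i$ contains only points of $X_i^*$. By Markov's inequality, it contains at least half of them. It follows that
$$D_i/\sqrt{32\alpha}\le R(a_i)\le D_i/4 .$$
So the core of $a_i$ lies in $X_i^*$, and every $x\in X'$ satisfies
$$(1-\zeta)\|x-a_i\|\le\|x-c_i^*\|\le(1+\zeta)\|x-a_i\| .$$

Let $\Gamma$ be the contribution of the removed cores to $OPT$. Compare $\hat C$ with the optimal centers of the clusters that are not cheap. With probability at least $2/3$,
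$$cost(X',\hat C\cup F)\le(1-\zeta)^{-2}(OPT-\Gamma)+\zeta\,OPT .$$
To bound the loss of the resulting clustering, use $c_i^*$ as the center of the part assigned to $a_i$. The loss is at most
$$\Gamma+(1+\zeta)^2cost(X',\hat C\cup F)\le(1+7\zeta)\,OPT .$$
Finally, $(1+7\zeta)(1+\zeta)\le1+\epsilon$. There are at most $(k+1)^\kappa$ trials. $\square$

## 6. COMPUTATIONAL COMPLEXITY OF CLUSTERABLE DATA

We now show that the exponential dependence on the margin dimension cannot be avoided. A norm that is known in advance needs no oracle, so the statement concerns a family of norms. Write $E\oplus\ell_2^j$ for the direct sum with norm $\|u\|+|w|$.

**THEOREM 4.** *Let $0<s<1$, and suppose that $t=\dim_\gamma(E)$ exceeds an absolute constant. There are a data set $X$ of $O(t/s)$ points and a family of norms, each within distortion 3 of $E\oplus\ell_2^{2t+2}$, such that:*

1. *Under each of these norms, $X$ is $(2,s)$-separable and $c\gamma\sqrt s$-robust for $k=2$.*
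2. *Suppose a randomized algorithm finds, under each of these norms and with probability at least $1/2$, a 2-clustering of loss at most $(1+c\gamma\sqrt s)OPT_2(X)$. Then it makes at least $e^{t/100}$ norm evaluations in the worst case.*

### 6.1 Encoding convex sets in a norm

Let $P_1,\dots,P_N$ be nonempty compact convex subsets of the unit ball of $E$, and let $\delta=1/\lceil100/\sqrt s\rceil$. In $\mathbf R^{N+1}$, with basis $e_0,\dots,e_N$, let $y_a=(3e_0+4e_a)/5$. For $v=(u,w,r)\in E\times\mathbf R^{N+1}\times\mathbf R$, write $\tau_a=\langle w,y_a\rangle$ and define
$$\|v\|_P=\max\Big\{|w|+|r|,\ \max_a\big(|\tau_a|+dist(u,\delta\tau_aP_a)\big)\Big\}.$$
To see that this is a norm, consider the sublinear function
$$T_a(v)=\tau_a+\sup_{\|g\|_*\le1}\Big(g(u)-\delta\tau_a\max_{P_a}g\Big).$$
For $\tau_a\ge0$ it equals the $a$-th term, which is at least $\|u\|$. For $\tau_a\le0$ it is at most $\|u\|$. So the $a$-th term is the seminorm $\max\{T_a(v),T_a(-v)\}$. Moreover
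$$\max\{\|u\|,|(w,r)|\}\le\|v\|_P\le\|u\|+\sqrt2\,|(w,r)| ,$$
so the distortion from $E\oplus\ell_2^{N+2}$ is at most $2\sqrt2$.

Choose a rational $L\ge6/5$ such that $\theta=|y_a-Le_0|-1$ lies in $[\gamma\delta/5,\gamma\delta/4]$. Then $L<1.21$. The data set consists of the points $x_a=(0,-y_a,0)$ and of $M=N/\delta^2$ copies of each of the four *anchors* $(0,0,\pm\delta)$ and $(0,-Le_0,\pm\delta)$. Put
$$\Lambda=4N+N(1+\theta)^2,\qquad\Delta=(1+\theta)^2-1,$$
$$gain_a(u)=(1+\theta)^2-(1+\delta\,dist(u,P_a))^2 .$$
Each gain is at most $\Delta$, and it is positive only if $dist(u,P_a)<\gamma/4$.

For $\|u\|\le5/2$, direct substitution gives
$$\|(\delta u,0,0)-x_a\|_P=1+\delta\,dist(u,P_a),\qquad\|(\delta u,-Le_0,0)-x_a\|_P=1+\theta.\tag{3}$$
Indeed, all inner products that arise are at most $0.37$ in absolute value, except for $\langle y_a,y_a\rangle=1$.

**LEMMA 3.**

*(a) If the sets $P_a$, $a\in S$, have a common point, then $OPT_2(X)\le\Lambda-\Delta|S|$.*

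*(b) Suppose a 2-clustering with given centers costs at most $6N$. Then the centers can be written as $c_1=(\delta u_1,w_1,r_1)$ and $c_2=(\delta u_2,w_2-Le_0,r_2)$ with $\|u_i\|\le5/2$. If $S$ indexes the points $x_a$ in the cluster of $c_1$, the cost is at least*
$$\Lambda-\sum_{a\in S}gain_a(u_1)+N(|w_1|+|w_2|)+2M(r_1^2+r_2^2).$$

*(c) $X$ is $(2,s)$-separable.*

**PROOF.** (a) For a common point $u$, use the centers $(\delta u,0,0)$ and $(0,-Le_0,0)$. Every anchor is at distance $\delta$ from its center. Now apply (3).

(b) Every anchor has a center within distance $\sqrt{6N/M}<2.5\delta$. The two pairs of anchors are at least $6/5$ apart, so each pair has its own center. This gives the stated form, with $|w_i|\le2.5\delta$. The pair near $c_i$ costs at least
$$M\big((|w_i|+|r_i-\delta|)^2+(|w_i|+|r_i+\delta|)^2\big)\ge2N+2Mr_i^2+6N|w_i| .$$
The $a$-th term of the norm gives $\|c_1-x_a\|_P\ge1+\delta\,dist(u_1,P_a)-2|w_1|$. The first term gives $\|c_2-x_a\|_P\ge1+\theta-|w_2|$. After squaring, the terms in $w_i$ reduce the cost of each $x_a$ by at most $5|w_i|$. Summing proves (b).

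(c) We have $OPT_2(X)\le\Lambda\le5.1N$, while the anchors alone force $OPT_1(X)\ge M=N/\delta^2$. $\square$

### 6.2 Hiding the optimum

We add to each convex set a point that few functionals can detect, in the manner of classical oracle lower bounds for convex bodies [9].

*Proof of Theorem 4*

**PROOF.** Take $g_i$ and $u(\sigma)$ from Definition 3, and let $B=e^{t/64}\ge2$. We use $N=2t$ indices $a=(i,\varsigma)$ with $\varsigma=\pm1$, and call $(i,1)$ and $(i,-1)$ *partners*.

Let $P_a^0$ consist of the barycenters $\mathbb E_{\sigma\sim\pi}u(\sigma)$, where $\pi$ is a distribution on $\{\sigma:\sigma_i=\varsigma\}$ whose atoms are at most $B2^{-t}$. These sets define a *reference norm*. For a secret $z\in\{\pm1\}^t$, let $P_a^z$ be the convex hull of $P_a^0\cup\{u(z)\}$ if $z_i=\varsigma$, and $P_a^0$ otherwise. Our family consists of the norms defined by the sets $P_a^z$. The data set does not depend on $z$.

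*The optimum.* The functional $g_i$ equals $\gamma\varsigma$ on $P_a^z$. So the sets of two partners are at least $2\gamma$ apart, and their gains have a negative sum. By Lemma 3, $OPT_2(X)=\Lambda-t\Delta$.

For any optimal centers, Lemma 3(b) forces $w_i=0$ and $r_i=0$. It also forces $u_1$ to lie in exactly one set of each pair of partners. By (3), each $x_a$ is at distance $1+\theta$ from $c_2$, and at distance either 1 or at least $1+8\theta$ from $c_1$. Moving the centers by less than $\theta/2$ therefore preserves the partition. Since $rad(X)\le5/4$, the data is $\theta/3$-robust. With Lemma 3(c), this proves part 1.

*The reference sets.* We claim that no point is within distance less than $\gamma/4$ of more than $t/8$ of the sets $P_a^0$. Suppose a point is that close to $P_a^0$ for all $a\in I$. Take a nearest point $\mathbb E_\pi u(\sigma)$ in one of these sets. Applying $g_i$ shows that $\varsigma\,\mathbb E_\pi\sigma_i>1/2$ for all $(i,\varsigma)\in I$. Thus $I$ contains no two partners, and $Y=\sum_{(i,\varsigma)\in I}\varsigma\sigma_i$ satisfies
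$$e^{|I|/4}\le\mathbb E_\pi e^{Y/2}\le Be^{|I|/8}.$$
Hence $|I|\le8\ln B=t/8$.

*The queries.* A fixed query depends on the sets only through at most $N$ distances $dist(u',P_a)$, with $u'$ determined by the query and by $a$. Choose $g$ with $\|g\|_*\le1$ and $dist(u',P_a^0)=g(u')-\max_{P_a^0}g$. The secret changes this distance only if $z_i=\varsigma$ and $g(u(z))>\max_{P_a^0}g$.

Fewer than a $1/B$ fraction of all $z$ have this property. Otherwise the uniform distribution on them would give a point of $P_a^0$ at which $g$ exceeds its maximum.

*The output.* Fix the random bits of an algorithm that makes at most $Q$ queries, and run it with the reference norm for at most $Q$ queries. For uniform $z$, its run with the secret $z$ is the same, except with probability $QN/B$.

Let $S$ index the points $x_a$ in either cluster of the reference output. Discard partners that both lie in $S$, since their total gain is negative. By Hoeffding's inequality, except with probability $e^{-t/32}$, at most $5t/8$ of the remaining indices have $\varsigma=z_i$. The others have $P_a^z=P_a^0$, so at most $t/8$ of them have positive gain.

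By Lemma 3(b), the loss is then at least
$$\Lambda-\tfrac34t\Delta\ge(1+\theta/21)\,OPT_2(X).$$
So the algorithm beats this ratio with probability at most $2tQe^{-t/64}+2e^{-t/32}$. Since $\theta\ge\gamma\sqrt s/505$, part 2 follows. $\square$

Taking $E=\ell_\infty^d$ shows that the Euclidean polynomial-time guarantees for separable data, and for robust data in the sense of Definition 2, fail for arbitrary norms.

### 6.3 Explicit norms

The hardness remains when the norm is given by a formula.

**THEOREM 5.** *For each fixed $0<s<1$, it is NP-hard to approximate $OPT_2$ within $1+c\sqrt s$ on $(2,s)$-separable data, where the norm is part of the input and can be evaluated in polynomial time.*

**PROOF.** By the PCP theorem [4], there is an absolute $c_1>0$ such that it is NP-hard to tell satisfiable 3CNF formulas from those in which every assignment violates a $c_1$ fraction of the clauses.

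For a formula with $t$ variables, take $E=\ell_\infty^t$ and $\gamma=1$. For each clause and each of its at most seven satisfying partial assignments, let $P_a$ be the corresponding face of $[-1,1]^t$. Distances to these faces have a closed form.

If $gain_a(u)>0$, then the signs of $u$ extend the partial assignment $a$. By Lemma 3, $OPT_2(X)=\Lambda-\Delta m^*$, where $m^*$ is the largest number of simultaneously satisfiable clauses. The two cases differ by at least $c_1\Delta N/7$, and $\Lambda\le5.1N$. $\square$

Together with the case $\kappa=0$ of Theorem 2, this shows that the best polynomial-time ratio over all norms is $1+\Theta(\sqrt s)$, unless P = NP.

## 7. COMPARISONS OF CONDITIONS ON THE NORM

### 7.1 Cotype versus margin dimension

The function $u$ in Definition 3 has $\|\hat u(i)\|\ge\gamma$ for all $i$. Therefore
$$\dim_\gamma(E)\le\big(C_q\,K(E)/\gamma\big)^q.\tag{4}$$
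For cotype 2, Pisier's inequality bounds this by $O(\log^2d)$, and Theorem 2 would take time $d^{O(\log d)}$. We remove the extra logarithm.

**THEOREM 6.** *There is an absolute constant $A_0$ such that every $d$-dimensional normed space $E$ with cotype 2 constant at most $C$ satisfies*
$$K(E)\le A_0C^3\sqrt D\qquad\text{and}\qquad\dim_\gamma(E)\le A_0^2C^8\gamma^{-2}D,$$
*where $D=\max\{1,\lceil\log_2d\rceil\}$.*

Both bounds have the optimal order in $d$, as (4) shows for $\ell_1^d$.

The proof turns a counterexample into one of smaller dimension. We compose signed measures that annihilate low-degree polynomials, a device familiar from lower bounds on approximate degree [26]. Our measures have much smaller variance than their range suggests, so that many of them can be used at once.

**LEMMA 4.** *For odd $p$ and $B>0$, there is a signed measure $\nu_p$ on $[-B,B]$ such that $\int P\,d\nu_p=P'(0)$ for all polynomials $P$ of degree at most $p$, and*
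$$\int\big(1+(p\tau/B)^2\big)\,|\nu_p|(d\tau)\le6p/B .$$

**PROOF.** Let $w(\tau)=\big(T_p(\tau/B)/(p\tau/B)\big)^2$, where $T_p$ is the Chebyshev polynomial. This is an even polynomial of degree below $2p$ with $w(0)=1$. On $[-B,B]$ it satisfies $0\le w(\tau)\le\min\{1,(B/(p\tau))^2\}$. Bernstein's inequality gives
$$|P'(0)|=|(Pw)'(0)|\le\frac{3p}B\max_{[-B,B]}|Pw| .$$
By the Hahn–Banach and Riesz theorems, a measure $\nu$ of total variation at most $3p/B$ satisfies $\int Pw\,d\nu=P'(0)$ for all such $P$. Take $\nu_p=w\nu$. $\square$

*Proof of Theorem 6*

**PROOF.** By (4), it suffices to bound $K(E)$. Fix $C\ge1$, and among all counterexamples choose one with the least $D$. Take $f:\{\pm1\}^t\to E$ with $\|f\|_{L_2(E)}\le1$ and
$$K:=\Big\|\sum_i\sigma_i\hat f(i)\Big\|_{L_2(E)}>A_0C^3\sqrt D .$$

*Step 1: a bounded polynomial with a large derivative.* Let $g$ be a standard Gaussian vector in $\mathbf R^t$, and let $F(g)=f(\mathrm{sign}\,g)$. Write $F_i$ for the Hermite component of $F$ of degree $i$. John's theorem gives $\|F_i\|\le\sqrt d\le2^D$, with norms taken in $L_2(E)$.

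We have $F_1=\sqrt{2/\pi}\sum_ig_i\hat f(i)$. Conditioning on the signs of $g$ shows that $\|F_1\|\ge2K/\pi$. Define the $L_2(E)$-valued polynomial
$$h(\tau)=\sum_{i\le D}(\tau/2)^iF_i .$$
For $|\tau|\le1$, the full series is the image of $F$ under the Gaussian noise operator, which is a contraction. The omitted terms have total norm at most 1. Hence
$$\|h'(0)\|\ge K/4,\qquad\|h(\tau)\|\le2\quad\text{for }|\tau|\le1 .$$
For $|\tau|\ge1$, bounding term by term gives $\|h(\tau)\|\le2(2|\tau|)^D\le2e^{D\tau^2}$. So for all real $\tau$,
$$\|h(\tau)\|\le2+2e^{2D\tau^2-D}.\tag{5}$$

*Step 2: a measure that ignores low degrees.* Put $B=1/\sqrt{2D}$. Let $p_0$ be the largest power of 3 not exceeding $KB/96$. Then $p_0\ge A_0C^3/408$, which is at least 3 for large $A_0$. Let $p_i=3^ip_0$.

Lemma 4 gives $\|\int h\,d\nu_{p_0}\|\le K/8$, while $\int h\,d\nu_{p_i}=h'(0)$ once $p_i\ge D$. By telescoping, for some $i\ge0$ the difference $\int h\,d(\nu_{p_{i+1}}-\nu_{p_i})$ has norm at least $K/(16(i+1)^2)$. Set
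$$p=p_i,\qquad\omega=p/B,\qquad\psi=\frac{\nu_{3p}-\nu_p}{24\,\omega}.$$
The measure $\psi$ annihilates all polynomials of degree at most $p$. Since $i+1\le\ln p$,
$$\int(1+\omega^2\tau^2)\,|\psi|(d\tau)\le1,\qquad\Big\|\int h\,d\psi\Big\|\ge\frac K{384\,\omega\ln^2p}.\tag{6}$$
In particular $p<D$. Let $\pi$ be $|\psi|$ plus the mass at 0 needed to make it a probability measure. Then $\pi+\psi$ and $\pi-\psi$ are probability measures on $[-B,B]$, with second moments at most $1/\omega^2$.

*Step 3: many variables.* Let $m=\lfloor\omega^2/4\rfloor\ge\omega^2/9$, and let $g^1,\dots,g^m$ be independent copies of $g$. Let $V$ be the space $L_2(E)$ over these vectors. By Fubini's theorem, its cotype 2 constant is at most $C$. For $x\in\mathbf R^m\setminus\{0\}$, define $\mathcal H(x)\in V$ by
$$\mathcal H(x)=\sum_{i\le D}\Big(\frac{|x|}2\Big)^iF_i\Big(\frac{\sum_jx_jg^j}{|x|}\Big),$$
and put $\mathcal H(0)=F_0$. It has three properties:

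* (i) $\|\mathcal H(x)\|=\|h(|x|)\|$.
* (ii) $\mathcal H$ is a polynomial in $x$ of degree at most $D$.
* (iii) $\mathbb E[\mathcal H(x)\mid g^j]$ is the function $h(x_j)$ evaluated at $g^j$.

Property (i) holds because the argument of $F_i$ is a standard Gaussian vector. For the other two, recall that $F_i$ is a combination, with coefficients in $E$, of functions $He_i(\langle a,\cdot\rangle)$ with $|a|=1$. The generating function of the Hermite polynomials gives
$$\sum_i\frac{\lambda^i|x|^i}{i!}He_i\Big(\frac{\sum_jx_j\langle a,g^j\rangle}{|x|}\Big)=\prod_j\exp\Big(\lambda x_j\langle a,g^j\rangle-\frac{\lambda^2x_j^2}2\Big).$$
The coefficient of $\lambda^i$ on the right is a homogeneous polynomial of degree $i$ in $x$, which proves (ii). The factors are independent and have mean 1, which proves (iii).

*Step 4: a new function on the cube.* Define $\tilde f:\{\pm1\}^m\to V$ by $\tilde f(\sigma)=\frac14\mathbb E_x\,\mathcal H(x)$, where the $x_j$ are independent with laws $\pi+\sigma_j\psi$. We bound its norm, its Rademacher projection, and the dimension of its span.

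Since $0\le2Dx_j^2\le1$, we have $\mathbb E\,e^{2Dx_j^2}\le1+4D/\omega^2$. Therefore $\mathbb E\,e^{2D|x|^2}\le e^D$. By (i) and (5), $\|\tilde f(\sigma)\|\le1$ for every $\sigma$.

The Walsh coefficient of $4\tilde f$ at a set $S$ is the integral of $\mathcal H$ against $\psi$ in the coordinates of $S$ and against $\pi$ in the others. For $S=\{j\}$, its conditional expectation given $g^j$ is $\int h\,d\psi$, by (iii). Conditional expectation is a contraction on $V$. By (6) and the cotype 2 inequality, the Rademacher projection of $\tilde f$ thus has norm
$$\tilde K\ge\frac{\sqrt m}C\cdot\frac K{4\cdot384\,\omega\ln^2p}\ge\frac K{5000\,C\ln^2p}.$$

A monomial contributes to the coefficient at $S$ only if its degree in each $x_j$, $j\in S$, exceeds $p$. By (ii), the coefficient vanishes when $|S|>D/p$. Since $m\le Dp^2/2$, the values of $\tilde f$ span a subspace $\tilde E\subseteq V$ of dimension at most
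$$\sum_{i\le D/p}\binom mi\le\Big(\frac{emp}D\Big)^{D/p}\le\Big(\frac{ep^3}2\Big)^{D/p}.$$
As $D/p>1$, the corresponding parameter of $\tilde E$ satisfies $\tilde D\le6D(\ln p)/p$. Consequently
$$\frac{\tilde K}{\sqrt{\tilde D}}\ge\frac K{\sqrt D}\cdot\frac{\sqrt p}{5000\sqrt6\,C\ln^{5/2}p}.$$

Recall that $p\ge A_0C^3/408$. If the absolute constant $A_0$ is large enough, then $C\le p^{1/3}$, the last factor exceeds 1, and $\tilde D<D$. So $\tilde E$ is a counterexample with a smaller parameter, a contradiction. $\square$

### 7.2 Margin dimension versus tractability

For a class $\mathcal E$ of finite-dimensional normed spaces, let $\mathcal E^+$ consist of all spaces within distortion 3 of some $E\oplus\ell_2^j$, with $E\in\mathcal E$ and $j\ge0$.

**THEOREM 7.** *Fix $0<s<1$. For randomized algorithms with a norm oracle, the following are equivalent.*

1. *For each $\gamma>0$, we have $\dim_\gamma(E)=O(\log(2\dim E))$ throughout $\mathcal E$.*
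2. *For each $\epsilon>0$, $(k,s)$-separable data in $\mathcal E^+$ can be clustered within a factor $1+\epsilon$ in polynomial time, with $k$ part of the input.*
3. *For each $\epsilon>0$, polynomially many norm evaluations suffice to cluster within a factor $1+\epsilon$ all data in $\mathcal E^+$ that is $(2,s)$-separable and $\epsilon$-robust for $k=2$.*

*All three hold if the cotype 2 constants in $\mathcal E$ are bounded.*

**PROOF.** If $E'$ is within distortion 3 of $E\oplus\ell_2^j$, then $R_t(E')\le3(R_t(E)+t^{-1/2})$. By Theorem 1, condition 1 passes to $\mathcal E^+$. Theorem 2 then gives condition 2, which contains condition 3.

Assume condition 3, and apply Theorem 4 with coordinates on $E$ chosen by John's theorem. Since $t\le\dim E$, the instances have size polynomial in $\dim E$. So $e^{t/100}$ is bounded by a polynomial in $\dim E$, which is condition 1.

The last assertion is Theorem 6. $\square$

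Condition 1 holds for the $\ell_p$ and Schatten $p$-norms for each fixed $1\le p<\infty$. For $p\le2$ these have cotype 2. For $p>2$ the type inequality of the dual gives $R_t=O(t^{-1/p})$. See [28] for both facts. By Section 4, the condition also holds for all earthmover norms.

## 8. CONCLUSIONS

Whether clusterable data is easy to cluster depends on the norm. In every norm, separability $s$ yields the $k$-means ratio $1+O(\sqrt s)$. Up to the changes of norm allowed in Theorem 7, a polynomial-time approximation scheme exists exactly when the margin dimension is logarithmic, and bounded cotype 2 is enough for this.

Two questions remain. First, our upper and lower bounds use different margins, and the exponents in Theorem 2 are far too large for practice. The exact dependence on $\epsilon$ and $s$ is open. Second, for bounded cotype $q>2$, inequality (4) and Pisier's bound give only quasi-polynomial time. By Theorem 7, polynomial time for all such norms is equivalent to the bound $\dim_\gamma=O(\log d)$, which we have proved only for $q=2$.
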